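# ON THE OPTIMAL CHOICE OF MATRIX-VECTOR MULTIPLICATIONS FOR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many matrix-vector multiplications can be saved in solving a real linear system if Krylov information is replaced by arbitrary deterministic adaptive multiplications. We consider the worst case over an orthogonally invariant class of matrices. If the matrices are symmetric, definite or not, no such method saves more than two multiplications over the minimal residual algorithm. This holds for every dimension and accuracy, and the number two is best possible. Without symmetry, the known bound of a factor of two is asymptotically attained. These results settle a conjecture of Traub and Woźniakowski.

## 1. INTRODUCTION

Most iterative algorithms for a linear system $Ax=b$ learn about $A$ through the *Krylov information* $b,Ab,\dots,A^kb$. Traub and Woźniakowski [80] determined how well this information can be used. Suppose that $A$ belongs to a class $F$ of nonsingular real $n\times n$ matrices which is orthogonally invariant, that is, closed under $A\mapsto QAQ^T$ for orthogonal $Q$. Their main theorem says that no algorithm using Krylov information saves more than one multiplication over the minimal residual (mr) algorithm.

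That theorem leaves the algorithm free but prescribes the information. A method could instead compute $Az_1,\dots,Az_k$, choosing each $z_i$ as it pleases from the earlier results. Traub and Woźniakowski conjectured that this freedom is worthless for every orthogonally invariant class (their Conjecture 10.1).

The best general result known to us is due to Chou [87], who built on Nemirovsky and Yudin [83]. If $k$ adaptive multiplications suffice for $F$, then $2k+2$ Krylov multiplications suffice. Nemirovsky [91] proved the conjecture for a number of particular classes, provided that $k\le (n-3)/2$. Both results are stated in this form in Traub and Woźniakowski [92, Section 5].

Recent work has treated related models. Dereziński, Mahoney, Meyer and Musco [26] extend Chou's argument to multiplications by both $A$ and $A^T$, with a factor of four. Lower bounds for randomized methods are proved by Dereziński, Epperly and Meyer [26], Shamir [26], and Chen, Epperly, Mahoney, Meyer and Urschel [26]. These bounds concern classes defined by a condition number or by a region containing the spectrum. We consider only deterministic methods, but we allow any orthogonally invariant class and any dimension.

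Our main result removes the restriction on the information for all symmetric matrices. Let $A$ be any nonsingular symmetric matrix. For every deterministic method using $k$ multiplications, there is a matrix $QAQ^T$, with $Q$ orthogonal and $Qb=b$, on which the method does no better than $k+2$ steps of the mr algorithm. Thus, for symmetric classes, the factor of two becomes an additive term of two. Nothing is assumed about the signs or multiplicities of the eigenvalues, or about the size of $k$ relative to $n$.

We then show that neither the constant nor the hypothesis can be improved.

* For every even $n\ge6$ there are a symmetric class and an accuracy for which the mr algorithm needs $n$ multiplications, the best use of Krylov information needs $n-1$, and the best adaptive method needs $n-2$.
* For every odd $n\ge3$ and every accuracy $\varepsilon\in(0,1)$ there is a nonsymmetric class for which Krylov information needs $n-1$ multiplications, while $(n+1)/2$ adaptive multiplications give the exact solution.

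Both classes are orthogonally invariant. Hence the conjecture is false as stated. It is true to within two multiplications for symmetric classes, and in general Chou's factor cannot be lowered.

The paper is arranged as follows. Section 2 contains the definitions. Section 3 analyzes a single multiplication, and Section 4 proves the main theorem. The two classes above are constructed in Sections 5 and 6. Section 7 treats other error criteria, and Section 8 lists open problems.

## 2. BASIC CONCEPTS

All matrices are real and $\|\cdot\|$ is the Euclidean or spectral norm. Fix a unit vector $b\in\mathbb R^n$ and $\varepsilon\in(0,1]$. A vector $x$ is an *$\varepsilon$-approximation* for a nonsingular matrix $A$ if $\|Ax-b\|<\varepsilon$.

A *$k$-step method* computes $Az_1,\dots,Az_k$ and returns a vector $x(A)$, where

$$z_i=z_i(b,Az_1,\dots,Az_{i-1}),\qquad x(A)=\phi(b,Az_1,\dots,Az_k). \tag{2.1}$$

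The mappings $z_i$ and $\phi$ are deterministic and otherwise arbitrary. They may depend on $\varepsilon$ and on the class of matrices. A method which decides for itself when to stop, and uses at most $k$ multiplications, can be padded to a $k$-step method. We count only multiplications by $A$.

Let $S$ be a set of nonsingular matrices. The *adaptive index* $k^{ad}(S)$ is the least $k$ for which some $k$-step method returns an $\varepsilon$-approximation for every $A\in S$. The *Krylov index* $k^{kr}(S)$ is defined in the same way, with the restriction $z_i=A^{i-1}b$.

Put

$$\mathcal K_m(A)=\operatorname{span}(b,Ab,\dots,A^{m-1}b),\qquad e(A,m)=\min_{x\in \mathcal K_m(A)}\|Ax-b\|. \tag{2.2}$$

The mr algorithm computes the minimizer in (2.2) with $m$ multiplications. Its usual implementations are MINRES and GMRES. Let $k^{mr}(A)$ be the least $m$ with $e(A,m)<\varepsilon$, and let $k^{mr}(S)$ be its maximum over $S$. Clearly

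$$k^{ad}(S)\le k^{kr}(S)\le k^{mr}(S)\le n. \tag{2.3}$$

For orthogonally invariant $F$, Theorem 4.1 and Corollary 4.1 of Traub and Woźniakowski [80] give

$$k^{kr}(F)\ge k^{mr}(F)-1. \tag{2.4}$$

Their conjecture asserts, in particular, that $k^{ad}(F)=k^{kr}(F)$.

To state results for an individual system we use the *orbit*

$$O(A)=\{QAQ^T:\ Q^TQ=I,\ Qb=b\}.$$

The numbers $e(\cdot,m)$ are constant on $O(A)$, and every orthogonally invariant class containing $A$ contains $O(A)$. A method designed for $O(A)$ knows the eigenvalues of $A$ and all inner products $(A^ib,A^jb)$ in advance.

We need the reflection argument on which (2.4) rests. It is due to Traub and Woźniakowski.

**Lemma 2.1**

Suppose that a $k$-step method applied to $A$ uses the vectors $z_1,\dots,z_k$. Let $W$ be a subspace containing $b$ and all $z_i$ and $Az_i$. Then for some $\tilde A\in O(A)$,

$$\|\tilde A\,x(\tilde A)-b\|\ge\min_{v\in W}\|Av-b\|.$$

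**Proof**

Let $R$ equal $I$ on $W$ and $-I$ on $W^\perp$. Then $RAR\in O(A)$ and $RARz_i=Az_i$ for all $i$. The method therefore returns the same $x$ for $A$ and $RAR$. The two residual norms are $\|Ax-b\|$ and $\|ARx-b\|$. Their mean is at least $\|Av-b\|$, where $v=(x+Rx)/2\in W$. ∎

**Remark 2.1**

We recall how the factor of two arises in the approach of Nemirovsky and Yudin and of Chou. Suppose that $e(A,2k+1)>0$, so that the spaces $\mathcal K_1,\dots,\mathcal K_{2k+1}$ increase strictly. Before step $j$, all vectors seen by the method lie in $\mathcal K_{2j-1}$. One conjugates the matrix by an orthogonal transformation which is the identity on this space, chosen so that $z_j$ lies in the new $\mathcal K_{2j}$. The product then lies in $\mathcal K_{2j+1}$. Lemma 2.1 yields

$$k^{mr}(A)\le 2k^{ad}(O(A))+1 \tag{2.5}$$

for every nonsingular $A$. Each multiplication is charged two dimensions, one for $z_j$ and one for $Az_j$. ∎

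## 3. A SINGLE MULTIPLICATION

We also rotate the matrix while the method runs. We choose the rotation to maximize or minimize $(Az,z)$, where $z$ is the vector to be multiplied. For symmetric $A$, either choice makes $z$ and $Az$ together occupy at most one new dimension. The choice between the maximum and the minimum is used to control a real parameter $c$, which accumulates from step to step.

For a subspace $W$, let $P$ be the orthogonal projection onto $W^\perp$. The *compression* of $A$ to $W^\perp$ is the operator $B=PA|_{W^\perp}$. The notation $B\ge0$ means that $B$ is positive semidefinite.

**Lemma 3.1**

Let $A$ be symmetric, and let $B$ be its compression to $W^\perp$. Assume that $B\ne0$ and $I+cB\ge0$ for a real number $c$. Then for every vector $z$ there exist an orthogonal $Q$ equal to the identity on $W$, a subspace $W'\supset W$, and a real number $s$ such that, with $\hat A=QAQ^T$,

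(i) $z\in W'$ and $\hat Az\in W'$,

(ii) $(I-s\hat A)W'\subset W+\hat AW$,

(iii) $I-sB\ge0$ and $I+(c+s)B\ge0$.

**Proof**

Write $z=v+w$ with $v\in W$ and $w\perp W$. If $w=0$, take $Q=I$, $s=0$ and $W'=W+\operatorname{span}(Az)$.

Let $w\neq0$. Consider $\psi(h)=(A(v+h),v+h)$ on the sphere $\{h\in W^\perp:\|h\|=\|w\|\}$. Let $h_+$ be a maximizer and $h_-$ a minimizer. There are real Lagrange multipliers $\lambda_\pm$ with

$$PA(v+h_\pm)=\lambda_\pm h_\pm . \tag{3.1}$$

If $h_\pm+\eta$ lies on the sphere, then $2(h_\pm,\eta)=-\|\eta\|^2$, and so

$$\psi(h_\pm+\eta)-\psi(h_\pm)=((B-\lambda_\pm I)\eta,\eta).$$

Every vector of $W^\perp$ not orthogonal to $h_\pm$ is a multiple of such an $\eta$, and these vectors are dense in $W^\perp$. Hence, if $\beta_-$ and $\beta_+$ are the smallest and largest eigenvalues of $B$,

$$\lambda_-\le\beta_-\le\beta_+\le\lambda_+ . \tag{3.2}$$

This is the familiar optimality condition for the trust region problem; see Moré and Sorensen [83].

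We claim that one of the multipliers, call it $\lambda$, is nonzero and satisfies (iii) with $s=1/\lambda$.

Suppose first that $B\ge0$. Since $B\ne0$, we have $\lambda_+\ge\beta_+>0$. For $s=1/\lambda_+$ we get $I-sB\ge0$ and $I+(c+s)B\ge I+cB\ge0$. If $B\le0$, the same reasoning applies to $\lambda_-$.

Suppose now that $\beta_-<0<\beta_+$, and put $s_\pm=1/\lambda_\pm$. By (3.2),

$$-1/|\beta_-|\le s_-<0<s_+\le1/\beta_+ ,$$

so $I-s_\pm B\ge0$ for both signs. The numbers $t$ with $I+tB\ge0$ form the interval $\Gamma=[-1/\beta_+,\,1/|\beta_-|]$, which contains $c$. The points $c+s_-$ and $c+s_+$ lie on opposite sides of $c$, and their distance is at most the length of $\Gamma$. Thus at least one of them lies in $\Gamma$. The claim follows.

Let $h$ be the extremal point belonging to $\lambda$. Choose an orthogonal $Q$ which is the identity on $W$ and maps $h$ to $w$. Set $W'=W+\operatorname{span}(w)$. Since $Q$ commutes with $P$, (3.1) gives

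$$P\hat Az=QPA(v+h)=\lambda w .$$

This proves (i), and it shows that $w-s\hat Az\in W$. Therefore

$$(I-s\hat A)w=(w-s\hat Az)+s\hat Av\in W+\hat AW .$$

The inclusion $(I-s\hat A)W\subset W+\hat AW$ is obvious, so (ii) holds. ∎

**Remark 3.1**

Apart from degenerate cases, (ii) says that $W'$ arises from $W$ by a rational Krylov step with pole $1/s$, in the sense of Ruhe [84]. A rational step can be far more useful than a polynomial one, since a pole at zero would solve the system. So it is not enough to count dimensions. Condition (iii) will ensure that the poles, taken together, give the method almost no advantage. ∎

For real $c$ and an integer $d\ge1$ define

$$f_{c,d}(t)=(1+ct/d)^d .$$

**Lemma 3.2**

Let $A$ be symmetric and nonsingular, and let its compression $B$ to $W^\perp$ satisfy $I-sB\ge0$ and $I+(c+s)B\ge0$. Let $d\ge2$, and suppose that $y,Ay,\dots,A^dy$ are orthogonal to $W$. Then

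$$\|A^{-1}f_{c+s,d-1}(A)(I-sA)y\|\le\|A^{-1}f_{c,d}(A)y\|. \tag{3.3}$$

**Proof**

Put $f=f_{c,d}$ and $g(t)=(1-st)f_{c+s,d-1}(t)$. The interval

$$T=\{t:\ 1-st\ge0,\ \ 1+(c+s)t\ge0\}$$

contains the eigenvalues of $B$ and a neighborhood of zero. For $t\in T$, the $d$ factors of $g(t)$ are nonnegative, and their arithmetic mean is

$$\frac1d\Big[(1-st)+(d-1)\Big(1+\frac{(c+s)t}{d-1}\Big)\Big]=1+\frac{ct}{d}.$$

The inequality between the arithmetic and geometric means gives $0\le g\le f$ on $T$.

Both $f$ and $g$ have the form $1+ct+O(t^2)$. Hence

$$G(t)=\big(f(t)^2-g(t)^2\big)/t^2 \tag{3.4}$$

is a polynomial of degree at most $2d-2$. It is nonnegative on $T\setminus\{0\}$, and by continuity on $T$. Thus $G(B)\ge0$.

The assumption on $y$ gives $A^iy=B^iy$ for $0\le i\le d$. By symmetry,

$$(A^iy,y)=(B^iy,y),\qquad 0\le i\le 2d. \tag{3.5}$$

Consequently

$$\|A^{-1}f(A)y\|^2-\|A^{-1}g(A)y\|^2=(G(A)y,y)=(G(B)y,y)\ge0 .\qquad ∎$$

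## 4. OPTIMALITY OF THE MR ALGORITHM FOR SYMMETRIC MATRICES

We can now compare an arbitrary method with the mr algorithm.

**Theorem 4.1**

Let $A$ be symmetric and nonsingular. For every $k\ge0$ and every deterministic $k$-step method there is a matrix $\tilde A\in O(A)$ such that

$$\|\tilde A\,x(\tilde A)-b\|\ge e(A,k+2). \tag{4.1}$$

**Proof**

Let $e=e(A,k+2)$. We may assume that $e>0$. Put $d_j=k+1-j$. For $j=0,1,\dots,k$ we construct a matrix $A_j\in O(A)$, a subspace $W_j$, a number $c_j$ and a vector $y_j$ with the following properties.

(a) If $z_1,\dots,z_j$ are the first $j$ vectors used by the method on $A_j$, then $W_j$ contains $b$ and all $z_i$ and $A_jz_i$ with $i\le j$.

(b) $I+c_jB_j\ge0$, where $B_j$ is the compression of $A_j$ to $W_j^\perp$.

(c) $A_j^iy_j\perp W_j$ for $0\le i\le d_j$, and $(y_j,A_j^{-1}b)=1$.

(d) $\|A_j^{-1}f_{c_j,d_j}(A_j)y_j\|\le1/e$.

*The case $j=0$.* Let $r=b-Ax^*$, where $x^*$ minimizes the residual over $\mathcal K_{k+2}(A)$. Then $r\perp A\mathcal K_{k+2}(A)$ and $(r,b)=\|r\|^2=e^2$. Take

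$$A_0=A,\qquad W_0=\operatorname{span}(b),\qquad c_0=0,\qquad y_0=Ar/e^2 .$$

We have $y_0\perp\mathcal K_{k+2}(A)$, $(y_0,A^{-1}b)=1$ and $\|A^{-1}y_0\|=1/e$. So (a)–(d) hold.

*From $j$ to $j+1$, where $j<k$.* Here $d_j\ge2$. By (c), $y_j\ne0$ and $B_jy_j=A_jy_j\ne0$, so $B_j\ne0$. Let $z_{j+1}$ be the next vector which the method uses on $A_j$. Apply Lemma 3.1 to $A_j$, $W_j$, $c_j$ and $z_{j+1}$, obtaining $Q$, $W'$ and $s$. Write $\hat A=QA_jQ^T$ and $y=Qy_j$, and define

$$A_{j+1}=\hat A,\qquad W_{j+1}=W',\qquad c_{j+1}=c_j+s,\qquad y_{j+1}=(I-s\hat A)y .$$

Since $Q$ is the identity on $W_j$, we have $\hat A\in O(A)$ and $\hat Az_i=A_jz_i$ for $i\le j$. The method therefore uses the same $z_1,\dots,z_{j+1}$ on $\hat A$. Now (a) follows from Lemma 3.1(i).

The compression of $\hat A$ to $W_j^\perp$ is orthogonally similar to $B_j$, so it satisfies both inequalities of Lemma 3.1(iii). Compressing the second inequality to $W_{j+1}^\perp$ gives (b).

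Properties (c) and (d) for the index $j$ remain true when $A_j,y_j$ are replaced by $\hat A,y$. Let $u\in W_{j+1}$. By Lemma 3.1(ii), $(I-s\hat A)u=u_1+\hat Au_2$ with $u_1,u_2\in W_j$. For $0\le i\le d_j-1$ we obtain

$$(\hat A^iy_{j+1},u)=(\hat A^iy,u_1)+(\hat A^{i+1}y,u_2)=0 .$$

Moreover $(y_{j+1},\hat A^{-1}b)=1-s(y,b)=1$. This proves (c). Finally, (d) follows from Lemma 3.2 applied to $\hat A$, $W_j$, $c_j$, $s$, $d_j$ and $y$.

*Conclusion.* For $j=k$ we have $d_k=1$. Let $\bar y=(I+c_kA_k)y_k$. By (c) and (d),

$$\bar y\perp W_k,\qquad(\bar y,A_k^{-1}b)=1,\qquad\|A_k^{-1}\bar y\|\le1/e .$$

Hence for every $v\in W_k$,

$$1=(\bar y,A_k^{-1}b-v)=(A_k^{-1}\bar y,\,b-A_kv)\le\|A_kv-b\|/e . \tag{4.2}$$

By (a), Lemma 2.1 applies to $A_k$ and $W_k$. Since $O(A_k)=O(A)$, it gives (4.1). ∎

If a $k$-step method succeeds on all of $O(A)$, then (4.1) forces $e(A,k+2)<\varepsilon$. Together with (2.3) this yields

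**Corollary 4.1**

For every $n$ and every $\varepsilon\in(0,1]$:

(i) If $A$ is symmetric and nonsingular, then $k^{ad}(O(A))\ge k^{mr}(A)-2$.

(ii) If $F$ is an orthogonally invariant class of symmetric nonsingular matrices, then

$$k^{mr}(F)-2\le k^{ad}(F)\le k^{kr}(F)\le k^{mr}(F).$$

Thus the mr algorithm, which uses no knowledge of $F$, is within two multiplications of the best deterministic method designed for $F$.

## 5. MATRICES WITH A SYMMETRIC SPECTRUM

In this section we show that the number two in Theorem 4.1 and Corollary 4.1 cannot be replaced by one. The mr algorithm can stagnate for one step on an indefinite matrix, and a multiplication outside the Krylov space can exploit this.

**Theorem 5.1**

Let $n\ge6$ be even and let $0<\mu_1<\dots<\mu_{n/2}$. Let $F$ be the class of all symmetric matrices with eigenvalues $\pm\mu_1,\dots,\pm\mu_{n/2}$. Then there is an $\varepsilon\in(0,1]$ for which

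$$k^{ad}(F)=n-2,\qquad k^{kr}(F)=n-1,\qquad k^{mr}(F)=n .$$

**Proof**

(i) Denote the eigenvalues by $\lambda_1,\dots,\lambda_n$, and put $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. By Lagrange interpolation, $p(0)=\sum\ell_ip(\lambda_i)$ for every polynomial $p$ of degree less than $n$. The $\ell_i$ are nonzero, they sum to one, and opposite eigenvalues have equal $\ell_i$. Define

$$\varepsilon=1\Big/\sum_i|\ell_i| .$$

For $A\in F$, let $w_i$ be the squared component of $b$ along the eigenvector for $\lambda_i$. Then $\sum w_i=1$ and

$$e(A,n-1)^2=\min\Big\{\sum_i w_ip(\lambda_i)^2:\ \deg p<n,\ \sum_i\ell_ip(\lambda_i)=1\Big\}. \tag{5.1}$$

The polynomial $p^*$ of degree less than $n$ with $p^*(\lambda_i)=\varepsilon\operatorname{sgn}\ell_i$ is admissible and gives the value $\varepsilon^2$. The problem is convex, so $p^*$ is a minimizer iff the vector $(w_ip^*(\lambda_i))$ is a multiple of $(\ell_i)$. This means that $w_i=\varepsilon|\ell_i|$ for all $i$. We call such a matrix $A$ *critical*.

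Thus $e(A,n-1)=\varepsilon$ for critical $A$, and $e(A,n-1)<\varepsilon$ for all other $A\in F$. Critical matrices exist, so $k^{mr}(F)=n$. On $F$, the inverse $A^{-1}$ is a fixed polynomial in $A$ of degree at most $n-1$. With (2.4) this gives $k^{kr}(F)=n-1$. By Corollary 4.1 it remains to construct a successful $(n-2)$-step method.

(ii) The method first computes $Ab,\dots,A^{n-3}b$. It then knows the moments $\sum_i w_i\lambda_i^m$ for $0\le m\le2n-6$. Since $2n-6\ge n-1$, these determine the $w_i$.

If $A$ is not critical, the method computes $A^{n-2}b$. It solves (5.1) and returns the corresponding vector of $\mathcal K_{n-1}(A)$, which is an $\varepsilon$-approximation.

(iii) Let $A$ be critical. The weights $w_i$ are positive and equal at opposite eigenvalues. Hence the orthonormal Lanczos basis $q_1=b,q_2,\dots,q_n$ satisfies

$$Aq_i=\gamma_{i-1}q_{i-1}+\gamma_iq_{i+1},\qquad q_0=q_{n+1}=0,$$

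where $\gamma_1,\dots,\gamma_{n-1}$ are positive and are determined by the weights. The method knows $q_1,\dots,q_{n-2}$. Let $U$ be their span. The method picks an orthonormal basis $u,u'$ of $U^\perp$. For an unknown angle $\theta$ and an unknown sign $\sigma$,

$$u=\cos\theta\,q_{n-1}+\sin\theta\,q_n,\qquad u'=\sigma(\cos\theta\,q_n-\sin\theta\,q_{n-1}).$$

The pair $(\theta,\sigma)$ determines $A$. For its last multiplication the method takes

$$z=(2\gamma_{n-1}/\gamma_{n-2})\,q_{n-2}+u .$$

The projection of $Az$ onto $U^\perp$ is $\gamma_{n-1}\big((2+\sin\theta)q_{n-1}+\cos\theta\,q_n\big)$, and we find

$$\begin{aligned}(Az,q_{n-2})&=\gamma_{n-2}\cos\theta,\\ (Az,u)&=2\gamma_{n-1}\cos\theta\,(1+\sin\theta),\\ (Az,u')&=\sigma\gamma_{n-1}(1-2\sin\theta-2\sin^2\theta).\end{aligned}$$

If $\cos\theta\ne0$, the first two numbers determine $\theta$. If $\cos\theta=0$, the third has modulus $3\gamma_{n-1}$ or $\gamma_{n-1}$ according as $\sin\theta=1$ or $-1$. So $\theta$ is always determined. If $(Az,u')\ne0$, then $\sigma$ is determined too, and the method returns $A^{-1}b$.

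(iv) Suppose that $(Az,u')=0$. Then $\sin\theta\ne0$. The two remaining candidates for $A$ are conjugate by the reflection $I-2u'u'^T$. Each vector of $U+\operatorname{span}(u)$ therefore has the same residual norm for both. The method returns the vector of this space with the least residual norm. We show that this norm is less than $\varepsilon$.

The polynomial $p^*(t)-p^*(-t)$ has $n$ zeros, so $p^*$ is even and $\deg p^*\le n-2$. Thus $r=p^*(A)b$ has the form $b-Ax^*$ with $x^*\in U$, and $\|r\|=\varepsilon$. Since $A$ is critical, $r$ is the minimal residual over $\mathcal K_{n-1}(A)$. Hence $r$ is orthogonal to $Aq_1,\dots,Aq_{n-1}$. As $r\neq0$ and $A$ is nonsingular, $(r,Aq_n)\ne0$. It follows that

$$(r,Au)=\sin\theta\,(r,Aq_n)\ne0 .$$

For a suitable $t$, the vector $x^*+tu$ has residual norm less than $\varepsilon$. ∎

## 6. NONSYMMETRIC MATRICES

We now show that, without symmetry, a method can make use of both dimensions charged to it in Remark 2.1. We construct a class whose members are determined by about $n/2$ multiplications.

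Let $n=2N+1$. For $\delta>0$, let $\mathcal C_\delta$ be the set of matrices $C=J+K$ such that

$$J^T=-J,\qquad J^2=uu^T-I\quad\text{for some unit vector }u, \tag{6.1}$$

$$K^T=K,\qquad JK+KJ=0,\qquad\operatorname{tr}K=0,\qquad\|K\|\le\delta. \tag{6.2}$$

This set is orthogonally invariant. The matrices $J$ satisfying (6.1) form a compact set. Each has kernel $\operatorname{span}(u)$ and satisfies $J^3=-J$.

**Lemma 6.1**

There is a $\delta=\delta(n)>0$ with the following property. Let $C,C'\in\mathcal C_\delta$, and let $z_1,\dots,z_{N+1}$ be orthonormal vectors such that

$$(Cz_i,z_j)=0\quad\text{for } i<j,\qquad Cz_i=C'z_i\quad\text{for all } i. \tag{6.3}$$

Then $C=C'$.

**Proof**

Suppose not. Then for $m=1,2,\dots$ there are distinct matrices $C_m=J_m+K_m$ and $C_m'=J_m'+K_m'$ in $\mathcal C_{1/m}$ which satisfy (6.3) with orthonormal vectors $z_{i,m}$. Let $t_m=\|C_m-C_m'\|$. The skew-symmetric and symmetric parts of $C_m-C_m'$ have norm at most $t_m$. Passing to a subsequence, we may assume that

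$$J_m\to J,\quad J_m'\to J',\quad z_{i,m}\to z_i,\quad\frac{J_m-J_m'}{t_m}\to D,\quad\frac{K_m-K_m'}{t_m}\to E .$$

Here $D$ is skew-symmetric and $E$ is symmetric. Let $V=\operatorname{span}(z_1,\dots,z_{N+1})$ and $Z=D+E$. Then $\|Z\|=1$ and $Z$ vanishes on $V$. We shall show that $Z=0$.

(i) We first prove that $J=J'$. In the limit, (6.3) gives $(Jz_i,z_j)=0$ for $i<j$. By skew-symmetry this holds for all $i,j$. Thus $J$ maps $V$, of dimension $N+1$, into $V^\perp$, of dimension $N$. The kernel $\operatorname{span}(u)$ of $J$ is one-dimensional, so

$$u\in V,\qquad JV=V^\perp. \tag{6.4}$$

Also $J'=J$ on $V$. In particular $J'u=0$, whence $J'^2=uu^T-I=J^2$. For $v\in V$ we get $J'(Jv)=J'^2v=J(Jv)$. By (6.4), $J'=J$ on $V^\perp$ as well.

(ii) Subtract the identities $J^3+J=0$, $JK+KJ=0$ and $\operatorname{tr}K=0$ for $C_m'$ from those for $C_m$, and divide by $t_m$. Since $J_m,J_m'\to J$ and $K_m,K_m'\to0$, we obtain in the limit

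$$J^2D+JDJ+DJ^2+D=0,\qquad JE+EJ=0,\qquad\operatorname{tr}E=0. \tag{6.5}$$

The second equation gives $JEu=0$, so $Eu$ is a multiple of $u$. It also gives

$$\operatorname{tr}(J^2E)=-\operatorname{tr}(JEJ)=-\operatorname{tr}(J^2E),$$

so this trace is zero. Hence $(Eu,u)=\operatorname{tr}(J^2E)+\operatorname{tr}E=0$, and $Eu=0$.

Since $u\in V$, we have $Du=Zu-Eu=0$, and so $u^TD=0$. Thus $J^2D=DJ^2=-D$. The first equation of (6.5) becomes $JDJ=D$. Multiplying it on the left by $J$ gives $-DJ=JD$.

(iii) Both $D$ and $E$ anticommute with $J$, hence so does $Z$. Since $Z$ vanishes on $V$, it vanishes on $JV=V^\perp$. So $Z=0$, which is a contradiction. ∎

**Theorem 6.1**

For every odd $n\ge3$ and every $\varepsilon\in(0,1)$ there is an orthogonally invariant class $F$ of nonsingular real $n\times n$ matrices such that

$$k^{mr}(F)=n,\qquad k^{kr}(F)=n-1,\qquad\frac{n-1}2\le k^{ad}(F)\le\frac{n+1}2 .$$

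Moreover, a method with $(n+1)/2$ steps finds $A^{-1}b$ exactly for every $A\in F$.

**Proof**

Take $\delta$ from Lemma 6.1, and choose $0<\kappa_1<\dots<\kappa_N<\min(\delta,1)$. Let

$$C_0=[\,0\,]\oplus\begin{pmatrix}\kappa_1&-1\\1&-\kappa_1\end{pmatrix}\oplus\dots\oplus\begin{pmatrix}\kappa_N&-1\\1&-\kappa_N\end{pmatrix}.$$

Its skew-symmetric part satisfies (6.1) with $u=(1,0,\dots,0)^T$, and its symmetric part satisfies (6.2). So $C_0\in\mathcal C_\delta$. The range of $C_0$ is $u^\perp$. Its eigenvalues are $0$ and $\pm i\sqrt{1-\kappa_j^2}$, and they are distinct. For a number $\tau>0$, to be chosen below, set

$$F=\{\tau I+QC_0Q^T:\ Q^TQ=I\}.$$

All these matrices are nonsingular.

(i) Let $z_1=b$. For $j=1,\dots,N$, choose by any fixed rule a unit vector $z_{j+1}$ orthogonal to

$$z_1,\dots,z_j,\ Az_1,\dots,Az_j .$$

This is possible because $2j<n$. If $A,A'\in F$ give the same $N+1$ products, then $A-\tau I$ and $A'-\tau I$ satisfy (6.3). By Lemma 6.1, $A=A'$. The information therefore determines $A$, and the method can return $A^{-1}b$.

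(ii) Since $C_0$ has distinct eigenvalues, the unit vectors $v$ for which $v,C_0v,\dots,C_0^{n-1}v$ are linearly independent are dense in the unit sphere. Choose one with $|(v,u)|>\varepsilon$. Let $\rho(\tau)$ be the distance from $v$ to the span of

$$(\tau I+C_0)^jv,\qquad j=1,\dots,n-1 .$$

For $\tau=0$ these vectors are independent and lie in $u^\perp$, so they span $u^\perp$. Hence $\rho(0)=|(v,u)|>\varepsilon$, and $\rho$ is continuous at zero. Fix $\tau>0$ with $\rho(\tau)>\varepsilon$.

Let $Q$ be orthogonal with $Qv=b$. The matrix $A=\tau I+QC_0Q^T$ belongs to $F$, and $e(A,n-1)=\rho(\tau)>\varepsilon$. Thus $k^{mr}(F)=n$. The lower bounds on $k^{kr}(F)$ and $k^{ad}(F)$ follow from (2.4) and (2.5). Finally, all members of $F$ have the same characteristic polynomial. So $A^{-1}b$ is a known combination of $b,\dots,A^{n-1}b$, and $k^{kr}(F)\le n-1$. ∎

**Corollary 6.1**

Fix $\varepsilon\in(0,1)$. There are no constants $a<2$ and $a'$ such that $k^{kr}(F)\le a\,k^{ad}(F)+a'$ for all orthogonally invariant classes $F$ in all dimensions.

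**Remark 6.1**

The proof takes $\tau$ small, which makes the matrices ill conditioned. One may instead take $\tau$ so large that the condition number is below any given $M>1$. Part (i) is unchanged. Also $\rho(\tau)>0$, because the vectors $(\tau I+C_0)^jv$, $0\le j<n$, are independent. The conclusions of Theorem 6.1 then hold for all $\varepsilon\le\rho(\tau)$.

The theorem concerns only the number of multiplications. We make no claim about the arithmetic cost of recovering $A$. ∎

## 7. GENERALIZED CRITERIA

Theorem 4.1 measures the error by $\|A^p(x-A^{-1}b)\|$ with $p=1$. It also holds for the Euclidean error, $p=0$, and for the energy norm, $p=1/2$.

**Theorem 7.1**

Let $A$ be symmetric and nonsingular. Let $p=0$, or let $p=1/2$ and $A$ be positive definite. For every deterministic $k$-step method there is a matrix $\tilde A\in O(A)$ such that

$$\|\tilde A^p(x(\tilde A)-\tilde A^{-1}b)\|\ge\min_{v\in\mathcal K_{k+2}(A)}\|A^p(v-A^{-1}b)\|. \tag{7.1}$$

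**Proof**

Lemma 2.1 holds for this error with the same proof, since the error of $x$ for $RAR$ equals the error of $Rx$ for $A$.

Lemma 3.2 holds with $A^{-p}$ in place of $A^{-1}$. Indeed, the difference of the squared norms is now $(H(A)y,y)$, where $H(t)=t^{2-2p}G(t)$ and $G$ is given by (3.4). The polynomial $H$ has degree at most $2d$, so (3.5) applies. It is nonnegative at the eigenvalues of $B$, because these are positive when $p=1/2$.

Let $e$ be the minimum in (7.1), attained at $x^*$. We may assume that $e>0$. Start the construction in the proof of Theorem 4.1 with

$$y_0=A^{2p}(A^{-1}b-x^*)/e^2 .$$

The normal equations give $y_0\perp\mathcal K_{k+2}(A)$. Hence $(y_0,A^{-1}b)=(y_0,A^{-1}b-x^*)=1$. Also $\|A^{-p}y_0\|=1/e$. The induction is unchanged, except that (d) has $A_j^{-p}$ in place of $A_j^{-1}$. Instead of (4.2) we obtain, for $v\in W_k$,

$$1=\big(A_k^{-p}\bar y,\ A_k^p(A_k^{-1}b-v)\big)\le\|A_k^p(v-A_k^{-1}b)\|/e .$$

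Lemma 2.1 now gives (7.1). ∎

For $p=1/2$, the right side of (7.1) is the error of the conjugate gradient algorithm after $k+2$ steps.

## 8. OPEN PROBLEMS

The matrices of Theorem 6.1 are not normal. Does an additive bound like that of Corollary 4.1 hold for all orthogonally invariant classes of real normal matrices?

The proof of Lemma 6.1 uses the fact that $(Jz,z)=0$ for a real skew-symmetric $J$. This fails for skew-Hermitian matrices. We do not know whether the factor of two is attained by unitarily invariant classes of complex matrices.

Finally, in Sections 5 and 6 the number of multiplications is comparable to $n$. It would be interesting to find the largest possible value of $k^{kr}(F)-k^{ad}(F)$, over orthogonally invariant classes $F$, as a function of both $k^{ad}(F)$ and $n$.
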